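# The Price of Aggregated Reports in Small-Cell Caching with Limited External Resources

Claude

*Autonomous unpublished manuscript*

**Abstract**—A small cell with no learning capability has to tell a learning entity what its users requested. We determine how much regret a short report can cost. A cell serves $n$ independent Bernoulli users, keeps no state, and exchanges $b$ bits per cached file and slot with the learner, counting both directions. The *price* of a reporting scheme is the worst-case factor by which the coefficient of $\ln T$ in the regret, as $T\to\infty$, must exceed the optimal coefficient under per-user reports. For $\lceil\log_2(n+1)\rceil\le b\le n$, the smallest possible price is $\Theta(\sqrt{n/b})$. For $\log n\ll b\ll n$, it is $(1+o(1))\sqrt{n/(8b\ln2)}$, and it is attained by reporting the request count together with parities of four randomly chosen users. The count alone, which the LA-UCB algorithm of Hu et al. uses, has price $(1+o(1))\sqrt{n/(2\ln n)}$. A bounded price therefore requires signaling that grows linearly with the user population.

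**Index Terms**—Content Caching, Multi-armed Bandits, Poisson Binomial Distribution, Regret Lower Bounds.

## I. INTRODUCTION

Caching popular files at a Small-Cell Base Station (SBS) relieves the backhaul. Popularity has to be learned from the requests for files that are already cached, which leads to a multi-armed bandit problem [1]. Hu, Tanha, Sajjadi, and Pan [2] studied a dense network in which a Macro-Cell Base Station (MBS) does all the learning and refreshes one cache per slot. Each user has an individual request probability for each file, but the SBS reports only the total number of requests. Their algorithm, LA-UCB, has logarithmic regret, and they observe that its running time and memory do not depend on the user population.

One can improve this design by changing the algorithm or by changing the report. For a fixed report, the best coefficient of $\ln T$ follows from the classical theory [3]–[5], and bandits with locked-up slots were studied in [6]. These works do not say what should be reported, or how much a short report must lose.

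Existing results on bandits with limited communication are encouraging. One bit per reward suffices for upper confidence bound policies with bounded rewards [7]. A few uplink bits preserve sub-Gaussian regret bounds up to a constant factor [8], and one bit per batch can give nearly minimax regret in linear bandits [9]. None of these guarantees is relative to the optimal coefficient of a learner that sees every user. The closest work on that kind of comparison concerns hypothesis testing [10]. There, a quantizer designed for two known distributions loses at most a logarithmic factor, while testing many hypotheses can lose much more. That work does not determine the loss for sums of heterogeneous users.

We determine this loss, including its leading constant. Our results concern the coefficient of $\ln T$ for a stateless SBS with $n$ users and $b$ bits of two-way signaling per cached file and slot. (i) We prove that, for $1\ll b\ll n$, every scheme loses a factor $(1-o(1))\sqrt{n/(8b\ln2)}$ on some instance, even with adaptive queries and shared randomness. (ii) We construct a non-adaptive scheme that matches this bound for $\log n\ll b\ll n$. (iii) We show that the count loses a factor $(1+o(1))\sqrt{n/(2\ln n)}$ in the worst case. This is asymptotically at most twice the loss of the best scheme of the same length.

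Section II gives the model. Section III presents the algorithm, the reporting scheme, and the theorems. Section IV evaluates an example, and Section V concludes. All proofs are in the Appendix.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

We use the network of [2] and fix one of its $L$ cells. The cell has $n$ users, $F$ files, and a cache of size $c$, where $1\le c<F$. Under round robin service, its cache is locked for *periods* of $L$ slots. Time is counted from its first refresh.

A *profile* is a vector $p\in[0,1]^n$. It generates a request vector $X\in\{0,1\}^n$ with independent Bernoulli$(p_i)$ entries. Let $P_p$ be the law of $X$. The *count* $|X|=\sum_iX_i$ has mean and variance
$$\theta(p)=\sum_i p_i,\qquad \sigma^2(p)=\sum_i p_i(1-p_i).$$
An *instance* assigns an unknown profile $p^{(j)}$, with mean $\theta_j$, to each file $j$. Requests are independent across files, slots, and cells.

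Let $\mu$ be the $c$-th largest mean and let $\Delta_j=\mu-\theta_j$. File $j$ is *inferior* if $\Delta_j>0$. An instance is *regular* if $\mu<n$ and some file is inferior. Compared with the best cache, a set $\mathbb S$ of $c$ files loses
$$\sum_{j\in\mathbb S}(\mu-\theta_j)_++\sum_{j\notin\mathbb S}(\theta_j-\mu)_+ \tag{1}$$
per slot. The regret $\mathcal R^T$ is the expected sum of (1) over $T$ slots. An algorithm, possibly randomized, is *consistent* if $\mathcal R^T=o(T^\alpha)$ for every instance and every $\alpha>0$.

A *$b$-bit scheme* consists of a query set $\mathbb A$ and a reply set $\mathbb Y$ with $|\mathbb A||\mathbb Y|\le2^b$, a seed distribution on a finite set, and a function $f$. Once the cache for a slot is fixed, three steps are carried out for each cached file. (i) A fresh seed $\omega$ is shown to both stations at no cost. (ii) The MBS chooses a query $a\in\mathbb A$ using everything it has seen. (iii) The SBS returns $y=f(\omega,a,X)\in\mathbb Y$. The MBS learns nothing else about the requests.

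A scheme is *plain* if it has no queries and the count can be read from the reply. Examples are the count report $y=|X|$ of [2] and the *full report* $y=X$. For a plain scheme $W$, let $W_p$ be the law of $(\omega,y)$ under profile $p$, and define
$$K_W(p,\mu)=\min_{q:\,\theta(q)\ge\mu}D(W_p\|W_q),\qquad C_W=\sum_{j:\,\Delta_j>0}\frac{\Delta_j}{K_W(p^{(j)},\mu)}, \tag{2}$$
where $D$ is the Kullback–Leibler divergence in nats. The quantity $K_W(p,\mu)$ is positive when $\theta(p)<\mu$ and finite when $\mu<n$. For the full report we write $K_*$ and $C_*$. Theorem 1 confirms that $C_*$ is the optimal coefficient under full reports.

The *price* of a scheme is
$$\inf_{\text{consistent algorithms}}\ \sup_{\text{regular instances}}\ \limsup_{T\to\infty}\frac{\mathcal R^T}{C_*\ln T}. \tag{3}$$
We write $\rho(W)$ for the price of $W$, and $\rho(n,b)$ for the infimum over all $b$-bit schemes. Our bounds on these prices are uniform in $F$, $c$, and $L$.

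**Remark 1.** Suppose the SBS keeps $b'$ bits of state per file and updates them when the file is cached. This can be simulated with $b+2b'$ bits, by uploading the state in each reply and returning it in the next query. Our lower bounds thus apply with $b+2b'$ in place of $b$. They do rely on charging for the query, which [8] does not do.

## III. LIMITS OF INTELLIGENT CACHING

We first give an optimal learner for every plain scheme. We then bound the price of all schemes, construct a matching one, and discuss the resources required.

Let $M$ be the number of possible values of $(\omega,y)$. For file $j$, let $N_j$ be the number of reports received, $\hat W_j$ their empirical law, and $\hat\theta_j$ their average count. In round $m$, its index is
$$\bar\theta_j=\max\Big\{\theta(q):\ N_jD(\hat W_j\|W_q)\le\ln\big(m\ln^2(m+2)\big)+(M+2)\ln(N_j+1)\Big\}, \tag{4}$$
with $\max\emptyset=-\infty$.

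**Algorithm 1** Divergence UCB with Locked-Up Slots

1. Cache every file for at least one period.
2. **for** $m=1,2,\dots$ **do**
3. &emsp;Call the $c$ files with the largest $\hat\theta_j$ *leaders*. Let $j_0$ be a leader with the smallest $\hat\theta_j$.
4. &emsp;Call a non-leader $j$ a *challenger* if $\bar\theta_j\ge\hat\theta_{j_0}$.
5. &emsp;Cache the leaders for one period.
6. &emsp;For each challenger in turn, cache it in place of $j_0$ for one period.
7. **end for**

The algorithm combines the leaders of [4], the index of [5], and the candidate lists of [11]. Theorem 1 adapts their analysis and serves only as a tool.

**Theorem 1.** *Let $W$ be a plain scheme. On every regular instance, every consistent algorithm has $\liminf_T\mathcal R^T/\ln T\ge C_W$. Algorithm 1 is consistent and has $\lim_T\mathcal R^T/\ln T=C_W$ on these instances. Consequently,*
$$\rho(W)=\sup_{p,\mu:\ \theta(p)<\mu<n}\frac{K_*(p,\mu)}{K_W(p,\mu)}. \tag{5}$$

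Our main lower bound covers all schemes, plain or not.

**Theorem 2.** *If $b\to\infty$ and $b/n\to0$, then*
$$\rho(n,b)\ge(1-o(1))\sqrt{\frac{n}{8b\ln2}}.$$
*In the same regime, restrict the supremum in (3) to instances whose request probabilities all lie in $[\eta,1-\eta]$, where $0<\eta\le1/4$. Every $b$-bit scheme then still has price $\Omega(\min\{\sqrt{n/b},\,1/\eta\})$.*

In the hard instance, users have firm habits. A full report shows that the same users request the file in every slot, which is strong evidence that its popularity is not being underestimated. For most patterns of habits, a short report cannot convey this evidence.

This suggests using spare bits to check habits. Let $s=\lceil n/4\rceil$, and add dummy users who never request anything until there are $4s$ users. Label them $(l,i)$, with $l\in\{1,2,3,4\}$ and $i\in\mathbb Z_s$. For $1\le g\le s$, the *parity scheme* draws $\omega$ uniformly from $\mathbb Z_s^4$ and reports
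$$|X|\qquad\text{and}\qquad \bigoplus_{l=1}^4X_{(l,\,\omega_l+h)},\quad h=1,\dots,g. \tag{6}$$
Sparse random parities are a known sketch for Hamming distance [12]. The next theorem shows that parities of size four, combined with the count, give the optimal constant for our problem.

**Theorem 3.** *Let $b_0=\lceil\log_2(n+1)\rceil$. If $n\to\infty$, $b/\log n\to\infty$, and $b/n\to0$, then*
$$\rho(n,b)=(1+o(1))\sqrt{\frac{n}{8b\ln2}},$$
*and the parity scheme with $g=b-b_0$ attains this value. Moreover, $\rho(n,b)=\Theta(\sqrt{n/b})$, with absolute constants, for all integers $b_0\le b\le n$.*

**Theorem 4.** *As $n\to\infty$, the count report has price $(1+o(1))\sqrt{n/(2\ln n)}$.*

These theorems show how far [2] can be improved. Its regret bound charges at least $8n^2\ln T/\Delta_j$ to an inferior file $j$. With the same reports, Algorithm 1 has coefficient at most $n/(2\Delta_j)$ for that file, by Lemmas 2 and 3 below. However, every consistent learner that uses counts loses the factor in Theorem 4 on some instance. By Theorem 2, redesigning the $b_0$ bits can reduce this worst-case loss by a factor of at most $2+o(1)$. A bounded loss requires $b=\Omega(n)$.

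As for external resources, the parity scheme adds $3g$ binary operations per cached file and slot at the SBS, which neither learns nor keeps state. Shared randomness is unnecessary, since the MBS can send the seed as a query of $O(\log n)$ bits without changing the leading constant. The refresh schedule is that of [2]. We make no claim that the index (4) can be computed efficiently.

## IV. NUMERICAL RESULTS

We evaluate closed-form bounds on one example. No simulation is involved. Let $c=1$, $F=2$, and $n$ be even. Half of the users always request the inferior file, and the others never do. The better file has mean $n/2+\Delta$.

By convexity, $K_*=-\frac n2\ln(1-2\Delta/n)$. For the count, Lemma 3 and a binomial alternative give
$$B\le K_W\le B-\ln\Big(2^{-n}\tbinom{n}{n/2}\Big),\qquad B=-\tfrac n2\ln(1-4\Delta^2/n^2).$$
The table lists the resulting coefficients of $\ln T$. Its first two rows use the smallest and largest populations in [2].

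| $n$ | $\Delta$ | Bound in [2] | Optimum with counts | Optimum with full reports |
|---|---|---|---|---|
| 20 | 4 | 800 | between 1.14 and 2.30 | 0.78 |
| 150 | 15 | 12,000 | between 2.58 and 4.90 | 0.90 |
| 10,000 | 150 | $5.3\times10^6$ | between 16.0 and 33.4 | 0.98 |

These coefficients describe long horizons only. One trial of the inferior file already costs $L\Delta$, and the term $C_*\ln T$ exceeds this cost only when $\ln T>L\Delta/C_*$.

## V. CONCLUSIONS

We measured what it costs to separate learning from caching when users are heterogeneous. With $b$ bits of two-way signaling per cached file and slot, where $b_0\le b\le n$, the asymptotic regret grows by a worst-case factor $\Theta(\sqrt{n/b})$. We found the leading constant for $\log n\ll b\ll n$, and also for the count report. The best constant for $b=\Theta(\log n)$ and the price at finite horizons remain open.

## APPENDIX

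We write $\mathrm{kl}$ for the divergence between Bernoulli laws. We repeatedly use the variational inequality
$$\mathbb E_P\,\ell\le D(P\|Q)+\ln\mathbb E_Q\,e^{\ell} \tag{7}$$
and its special case
$$\mathrm{kl}(\alpha,\beta)\ge\alpha\ln\varepsilon-\ln(1-\beta+\varepsilon\beta),\qquad0<\varepsilon<1. \tag{8}$$

For $\mu<n$, the value of $K_W(p,\mu)$ is unchanged if we take the infimum only over $q\in(0,1)^n$ with $\theta(q)>\mu$. To see this, replace a feasible $q$ by $q_i'=(1-t)q_i+t(\mu+n)/(2n)$. Then $q'$ has both properties and $P_{q'}\ge(1-t)^nP_q$. The divergence therefore grows by at most $-n\ln(1-t)$, which vanishes as $t\downarrow0$.

### A. Proof of Theorem 1

The following lemma is the change of measure of [3]. Let $f_{\omega,a}P$ be the law of the reply when $X\sim P$, and let $N_j(T)$ be the number of slots up to $T$ in which $j$ is cached.

**Lemma 1.** *Fix any scheme, a consistent algorithm, an inferior file $j$, and a profile $q$ with $\theta(q)>\mu$. If $0<d<\infty$ and*
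$$\mathbb E_\omega\max_aD(f_{\omega,a}P_{p^{(j)}}\|f_{\omega,a}P_q)\le d,$$
*then $\liminf_T\mathbb EN_j(T)/\ln T\ge1/d$.*

*Proof.* Let $\mathbb P'$ refer to the instance in which $p^{(j)}$ is replaced by $q$. By the chain rule, the divergence between the two laws of the history is at most $d\,\mathbb EN_j(T)$.

Caching $j$ loses at least $\Delta_j$ per slot in the original instance. Omitting it loses at least $\theta(q)-\mu$ in the new one, because fewer than $c$ other files have mean above $\mu$. Let $E=\{N_j(T)>T/2\}$. By consistency and Markov's inequality, $\mathbb P(E)$ and $\mathbb P'(E^c)$ are $o(T^{\alpha-1})$ for every $\alpha>0$. Data processing now gives
$$d\,\mathbb EN_j(T)\ge\mathrm{kl}(\mathbb P(E),\mathbb P'(E))\ge(1-o(1))\ln T.\qquad∎$$

Optimizing over $q$ and using (1) proves the lower bound in Theorem 1.

For the upper bound, take any instance and fix $0<\kappa_j<K_W(p^{(j)},\mu)$ for each inferior $j$. Choose $\varepsilon>0$ so that distinct means differ by more than $2n\varepsilon$ and, for each inferior $j$,
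$$\|V-W_{p^{(j)}}\|_1\le\varepsilon,\quad\theta(q)\ge\mu-n\varepsilon\quad\Longrightarrow\quad D(V\|W_q)\ge\kappa_j. \tag{9}$$
This is possible by compactness and lower semicontinuity of $D$.

Call a round *good* if two conditions hold at its start. (a) Every file has $\bar\theta_j\ge\theta_j$. (b) Every leader and challenger has $\|\hat W_j-W_{p^{(j)}}\|_1\le\varepsilon$, and hence $|\hat\theta_j-\theta_j|\le n\varepsilon$.

The empirical law $\hat V$ of $N$ samples from $V$ satisfies $\mathbb P\{ND(\hat V\|V)>x\}\le(N+1)^Me^{-x}$ [13]. A union bound over $N$ and $j$ shows that (a) fails in round $m$ with probability at most $F/(m\ln^2(m+2))$, which is summable. Each time a file violates (b), it does so at a new sample size, and the probability of a violation decays exponentially in the sample size. The expected number of rounds that are not good is thus finite. Each lasts at most $FL$ slots, so together they contribute $O(1)$ regret.

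In a good round, the leaders form an optimal cache. Otherwise, some non-leader $j$ and leader $j'$ have $\theta_j>\theta_{j'}$. Then $\bar\theta_j\ge\theta_j>\hat\theta_{j'}\ge\hat\theta_{j_0}$, so $j$ is a challenger. Condition (b) gives $\hat\theta_j>\hat\theta_{j'}$, a contradiction.

Condition (b) now also gives $\theta_{j_0}=\mu$. The only loss in a good round is therefore $L\Delta_j$ for each inferior challenger $j$. By (4) and (9), such a challenger satisfies
$$\kappa_jN_j\le\ln(T\ln^2(T+2))+(M+2)\ln(N_j+1),$$
so $N_j\le(1+o(1))\ln T/\kappa_j$. Each challenge adds $L$ to $N_j$. Hence $\limsup_T\mathcal R^T/\ln T\le\sum_j\Delta_j/\kappa_j$, summed over inferior files. This proves consistency, and letting $\kappa_j\uparrow K_W(p^{(j)},\mu)$ gives the limit.

It follows that $\rho(W)=\sup C_W/C_*$, which is at most the right side of (5). Instances with $c$ files of mean $\mu$ and $F-c$ files of profile $p$ give equality. ∎

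### B. Two Estimates

For a profile $p$ with $\theta=\theta(p)<\mu<n$ and $\sigma^2=\sigma^2(p)$, put
$$\Delta=\mu-\theta,\quad B=n\,\mathrm{kl}(\theta/n,\mu/n),\quad z=\max\{\Delta,\sigma^2/2\},\quad G=\Delta^2/z.$$
Then $G\le\Delta\le z$, and $B\ge2\Delta^2/n$ by Pinsker's inequality.

**Lemma 2.** $\displaystyle\max\Big\{B,\frac{\Delta^2}{2(\sigma^2+\Delta)}\Big\}\le K_*(p,\mu)\le B+G.$

*Proof.* We have $D(P_p\|P_q)=\sum_i\mathrm{kl}(p_i,q_i)$, so joint convexity gives $K_*\ge B$. Let $e_i=(q_i-p_i)_+$. When $e_i>0$,
$$\mathrm{kl}(p_i,q_i)=\int_{p_i}^{q_i}\frac{t-p_i}{t(1-t)}\,dt\ge\frac{e_i^2}{2(p_i(1-p_i)+e_i)}.$$
Cauchy–Schwarz and $\sum_ie_i\ge\Delta$ give the second lower bound.

For the upper bound, take $q_i=p_i+(1-p_i)\Delta/(n-\theta)$. Dropping the nonpositive terms $p_i\ln(p_i/q_i)$ yields
$$K_*\le(n-\theta)\ln\frac{n-\theta}{n-\mu}=B+\theta\ln\frac\mu\theta\le B+\Delta.$$
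This suffices if $z=\Delta$. Otherwise $t=\Delta/\sigma^2<1/2$, and we take $q_i=p_i+tp_i(1-p_i)$. Since $q_i(1-q_i)\ge p_i(1-p_i)/2$, the $\chi^2$ bound gives $\mathrm{kl}(p_i,q_i)\le2t^2p_i(1-p_i)$. Thus $K_*\le2\Delta^2/\sigma^2=G$. ∎

**Lemma 3.** *Let $W$ be plain and $\theta>0$. For $r\in(0,1)^n$ with $\theta(r)=\theta$, write $v=\sigma^2(r)$ and*
$$J(r)=D(W_p\|W_r)+\max\Big\{B,\frac{\Delta^2}{2(v+\Delta)}\Big\}.$$
*Then $K_W(p,\mu)\ge\inf_rJ(r)$. For $\theta=0$, we have $K_W=K_*$. Consequently, $\rho(W)\le1+\sup_{p,\mu,r}G/J(r)$.*

*Proof.* Take $q\in(0,1)^n$ with $\theta(q)>\mu$. Multiply all odds $q_i/(1-q_i)$ by $e^{-\lambda}$, choosing $\lambda$ so that the resulting profile $r$ has mean $\theta$. Then $P_q(x)=P_r(x)e^{\lambda|x|}/Z$ for a constant $Z$. The reply determines the count, so also $\ln(W_r/W_q)=\ln Z-\lambda|X|$. This function has the same expectation under $p$ and $r$. Therefore
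$$D(W_p\|W_q)=D(W_p\|W_r)+D(P_r\|P_q), \tag{10}$$
an instance of Csiszár's Pythagorean identity [14]. Lemma 2, applied to $r$, bounds the last term from below.

If $\theta=0$, then $X=0$ surely, and $D(W_p\|W_q)=-\ln P_q(0)$ for every plain scheme. The last claim follows from (5), $K_*\le B+G$, and $K_W\ge B$. ∎

### C. Proof of Theorem 2

Fix a $b$-bit scheme. Let $\delta=\sqrt{b\ln2/(2n)}$, and let $q_i=1/2+\delta$ for all $i$. Define
$$\ell(\omega,x)=\max_{a\in\mathbb A}\ \ln\frac1{P_q\{X:\ f(\omega,a,X)=f(\omega,a,x)\}}\ \ge0.$$
Replacing the maximum by a sum shows that $\mathbb E_{X\sim P_q}e^{\ell(\omega,X)}\le|\mathbb A||\mathbb Y|\le2^b$ for each $\omega$. Let $U$ be uniform on $\{0,1\}^n$. By (7),
$$\mathbb E_{X\sim U}\,\ell(\omega,X)\le-\frac n2\ln(1-4\delta^2)+b\ln2=(2+o(1))\,b\ln2. \tag{11}$$

Let $0\le\eta\le1/4$. For $x\in\{0,1\}^n$, define
$$p^x_i=\eta+(1-2\eta)x_i,\qquad d(x)=\mathbb E_\omega\mathbb E_{X\sim P_{p^x}}\ell(\omega,X).$$
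A divergence is at most the corresponding cross-entropy, so
$$\mathbb E_\omega\max_aD(f_{\omega,a}P_{p^x}\|f_{\omega,a}P_q)\le d(x).$$
If $x\sim U$ and $X\sim P_{p^x}$, then $X\sim U$. Thus (11) bounds the average of $d(x)$. By Hoeffding's inequality, $|x|\le n/2+\sqrt n\,b^{1/4}$ with probability at least $1-e^{-2\sqrt b}$. Since $d\ge0$, some $x$ satisfies both
$$\theta(p^x)\le n/2+\sqrt n\,b^{1/4}\qquad\text{and}\qquad d(x)\le(2+o(1))\,b\ln2.$$

Give $c$ files the constant profile with mean $\mu=n/2+n\delta-1$, and give all other files the profile $p^x$. Then $\theta(q)>\mu$, and the gap is
$$\Delta\ge(1-o(1))\sqrt{nb\ln2/2}.$$
By Lemma 1 and (1), every consistent algorithm satisfies
$$\liminf_{T\to\infty}\frac{\mathcal R^T}{C_*\ln T}\ge\frac{K_*(p^x,\mu)}{(2+o(1))\,b\ln2}. \tag{12}$$

For $\eta=0$, any profile with mean at least $\mu$ puts total mass at least $\Delta$ on the users with $x_i=0$. Since $\mathrm{kl}(0,t)\ge t$, we get $K_*\ge\Delta$, and (12) proves the first claim.

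For $\eta>0$, all probabilities in the instance lie in $[\eta,1-\eta]$ once $\delta\le1/4$. We have $\sigma^2(p^x)\le\eta n$, so Lemma 2 gives $K_*\ge\frac14\min\{\Delta,\Delta^2/(\eta n)\}$. Now (12) proves the second claim. ∎

### D. Proof of Theorem 3

Let $W$ be the parity scheme, and let $p,\mu,r,v$ be as in Lemma 3. Let $x^\circ$ be $p$ rounded to a nearest point of the cube. Then
$$\sum_iP_p\{X_i\ne x_i^\circ\}=\sum_i\min\{p_i,1-p_i\}\le2\sigma^2. \tag{13}$$

Choose one user uniformly and independently from each of the four blocks. Let $\alpha$ and $\beta$ be the probabilities, under $p$ and $r$ respectively, that $X$ and $x^\circ$ have different parities on these users. Given $\omega$, the parities in (6) involve disjoint users and are independent. Discarding the count and using joint convexity gives
$$D(W_p\|W_r)\ge g\,\mathrm{kl}(\alpha,\beta).$$

By (13), $\alpha\le2\sigma^2/s$. Put $u=v/s\in[0,1]$. The AM–GM and Cauchy–Schwarz inequalities give
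$$1-2\beta\le\prod_{l=1}^4\Big(\frac1s\sum_{i}|1-2r_{(l,i)}|\Big)\le\Big(\frac1{4s}\sum_{l,i}(1-2r_{(l,i)})^2\Big)^2=(1-u)^2.$$
The function $2^t-1-t^2$ is concave on $[0,1]$ and vanishes at both ends, so it is nonnegative there. Hence
$$1-\beta\le\frac{1+(1-u)^2}2\le2^{-u}.$$
For $0<\varepsilon<1$, concavity of $t\mapsto t^u$ then gives
$$1-\beta+\varepsilon\beta\le\varepsilon+(1-\varepsilon)2^{-u}\le\Big(\frac{1+\varepsilon}2\Big)^u.$$
Substituting into (8), we obtain
$$D(W_p\|W_r)\ge\gamma(v-A\sigma^2),\qquad\gamma=\frac gs\ln\frac2{1+\varepsilon},\quad A=\frac{2\ln(1/\varepsilon)}{\ln(2/(1+\varepsilon))}.$$

Let $w=v+\Delta$. If $\varepsilon w\ge A\sigma^2+\Delta$, then
$$J(r)\ge(1-\varepsilon)\gamma w+\frac{\Delta^2}{2w}\ge\Delta\sqrt{2(1-\varepsilon)\gamma}\ge G\sqrt{2(1-\varepsilon)\gamma}.$$
Otherwise $\varepsilon w<(2A+1)z$, and $J(r)\ge\Delta^2/(2w)\ge\varepsilon G/(4A+2)$. By Lemma 3,
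$$\rho(W)\le1+\max\Big\{\frac1{\sqrt{2(1-\varepsilon)\gamma}},\ \frac{4A+2}\varepsilon\Big\}. \tag{14}$$
For $\log n\ll b\ll n$, we have $g/s=(4+o(1))b/n\to0$. Take this limit with $\varepsilon$ fixed, and then let $\varepsilon\downarrow0$. This gives $\rho(W)\le(1+o(1))\sqrt{n/(8b\ln2)}$, which matches Theorem 2.

It remains to treat the whole range $b_0\le b\le n$. If $b\ge2b_0$, use (14) with $\varepsilon=1/2$ and $g=\min\{s,b-b_0\}\ge b/4$. If $b<2b_0$, use the count and the bound in Appendix E. In both cases the price is $O(\sqrt{n/b})$.

For the lower bound, Theorem 2 gives absolute constants $b_1$ and $\tau>0$ such that $\rho(n,b)\ge\frac13\sqrt{n/b}$ whenever $b_1\le b\le\tau n$. In the remaining cases, $n/b\le\max\{2^{b_1},1/\tau\}$, so it suffices to know that $\rho(n,b)\ge1$. This follows from Theorem 1, because full reports can simulate any scheme. ∎

### E. Proof of Theorem 4

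Let $W$ be the count report. We use two published facts. A sum of independent Bernoulli variables with variance $v>0$ has all point probabilities at most $0.469/\sqrt v$ [15, Theorem 1]. An integer-valued variable with variance $\sigma^2$ has entropy at most $\frac12\ln(2\pi e(\sigma^2+1/12))$ [13].

*Upper bound.* In the notation of Lemma 3, these facts give
$$D(W_p\|W_r)\ge\frac12\ln\frac{4v}{2\pi e(\sigma^2+1/12)}\ge\frac12\ln\frac v{10z+1}. \tag{15}$$
We need a second estimate for small variances. Consider the event that $|X|$ and $|x^\circ|$ have different parities. Its probability under $p$ is at most $2\sigma^2$, by (13). Since $\prod_i|1-2r_i|\le e^{-2v}$, its probability under $r$ is at least $(1-e^{-2v})/2\ge v/(1+2v)$. Applying (8) with $\varepsilon=1/2$ gives
$$D(W_p\|W_r)\ge\frac v{2(1+2v)}-4z. \tag{16}$$

Let $R=G/J(r)$, and suppose $R>1222$. From $J(r)\ge\Delta^2/(2(v+\Delta))$, $\Delta^2=Gz$, and $\Delta\le z$, we get
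$$v\ge(R/2-1)z>610z. \tag{17}$$
If $z<1$, then $J(r)\le z/R<1/2$, so (15) gives $v<11e<30$. Then (16) gives $z>J(r)\ge v/122-4z$, contradicting (17).

Hence $z\ge1$. By (15), (17), and $B\ge2\Delta^2/n$,
$$J(r)\ge\frac12\ln\frac{R-2}{22}+\frac{2\Delta^2}n\ge2\Delta\sqrt{\frac1n\ln\frac{R-2}{22}}.$$
Since $G\le\Delta$, we have shown that
$$R\le1222\qquad\text{or}\qquad R^2\ln\frac{R-2}{22}\le\frac n4.$$
Thus $R$ is bounded for each $n$, and $R\le(1+o(1))\sqrt{n/(2\ln n)}$ uniformly in $p,\mu,r$. Lemma 3 completes the upper bound.

*Lower bound.* Let $k$ be the largest integer with $k\le\sqrt n$ and $n-k$ even. Let $p$ have $k$ entries equal to $1/2$, with the remaining entries split equally between $0$ and $1$. Then $\theta=n/2$. Put $\Delta=\sqrt{n\ln n/8}$ and $\mu=n/2+\Delta$.

Any profile with mean at least $\mu$ puts mass at least $\Delta-k/2$ on the zero entries of $p$. Therefore $K_*\ge\Delta-k/2=(1-o(1))\Delta$.

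Now apply (10) with $q_i=\mu/n$ and $r_i=1/2$. The law $W_p$ has point probabilities at most $1/\sqrt k$ and is supported within $\sqrt n/2$ of $n/2$. On this range, the binomial law $W_r$ has point probabilities $\Omega(1/\sqrt n)$, by Stirling's formula. Hence
$$K_W\le\frac14\ln n+O(1)-\frac n2\ln\Big(1-\frac{4\Delta^2}{n^2}\Big)=\frac12\ln n+O(1).$$
By (5), $\rho(W)\ge(1-o(1))\,2\Delta/\ln n=(1-o(1))\sqrt{n/(2\ln n)}$. ∎
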